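# Lower bounds for proximal methods with arbitrary convex regularizations

Claude

*Autonomous unpublished manuscript*

### Abstract

Burachik, Scheimberg and Silva proved that the subproblem $0\in T_1(x)+T_2(x)+\partial D(x)$ is solvable for every convex regularization $D$ when the gap function $h$ is finite. We determine how much can be gained from this freedom by a method that solves $N$ such subproblems and chooses each $D$ adaptively. We assign to $D$ a step, which for a quadratic is the reciprocal of the $2N$th largest eigenvalue. In a Hilbert space of dimension at least $2N+2$, we show that any deterministic method can be forced to reproduce, up to an isometry, classical resolvent steps on any prescribed maximal monotone operator with $h(0)<\infty$.

For unconstrained problems with $h(0)\le\Delta$, it follows that the best residual guaranteed with total step $\Lambda$ is exactly $\sqrt{\Delta/\Lambda}$, which quadratic regularizations attain. We also obtain sharp bounds for the gap on a ball and, with step bounds fixed in advance, for unconstrained convex and strongly monotone problems. All but the last are extended to randomized methods in high dimension, for regularizations with prescribed moduli of strong convexity.

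*Keywords:* Maximal monotone operators; Convex regularizations; Generalized proximal methods; Gap function; Lower complexity bounds

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a closed convex set. The origin will be the starting point. We fix $\rho\in(0,\infty]$ such that $C$ contains the closed ball $B_\rho$ of center $0$ and radius $\rho$, with $B_\infty=H$. We consider the problem

$$0\in T(x),\qquad T=T_1+N_C, \tag{1}$$

where $N_C$ is the normal cone, $T_1$ is maximal monotone and $\operatorname{dom}T_1\cap\operatorname{int}C\neq\emptyset$. We call such $T$ *admissible*. Equivalently, $T$ is maximal monotone and its domain lies in $C$ and meets $\operatorname{int}C$. The *residual* and the *gap function* of $T$ are

$$r_T(x)=\inf\{\|u\|\mid u\in T(x)\},\qquad h_T(x)=\sup\{\langle v,x-y\rangle\mid v\in T(y)\}.$$

Generalized proximal methods attack (1) through subproblems

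$$0\in T(x)+\partial D(x). \tag{2}$$

Burachik, Scheimberg and Silva [6] gathered the usual choices of $D$ under the notion of a convex regularization. Their Theorem 9 states that (2) has a unique solution for every convex regularization, provided that

$$h_T(x)<\infty\quad\text{for all }x\in\operatorname{dom}T. \tag{3}$$

The inequality behind that theorem is quantitative. If $C=H$ and $D=\|\cdot\|^2/(2\Lambda)$, it gives $r_T(x)^2\le h_T(0)/\Lambda$ at the solution of (2). Our aim is to decide whether such estimates can be improved by spreading the step $\Lambda$ over many subproblems, with regularizations of any shape, each designed from the earlier solutions.

The answer is negative in high dimension. The main tool, Theorem 6, reduces arbitrary regularizations to quadratic ones. For deterministic methods that solve $N$ subproblems and return $\hat x$, with $\dim H\ge 2N+2$, it yields the following optimal worst-case values. Here $x^*$ is a zero of $T$, and $\Lambda$ bounds the sum of the steps defined in Section 2.

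| Setting | Assumption | Error | Optimal value |
|---|---|---|---|
| $\rho=\infty$ | $h_T(0)\le\Delta$ | $r_T(\hat x)$ | $\sqrt{\Delta/\Lambda}$ |
| $\rho=\infty$ | $\Vert x^*\Vert\le R$ | $r_T(\hat x)$ | $R/\Lambda$ |
| $C=B_\rho$, $\rho<\infty$ | none | $h_T(\hat x)$ | $\rho^2/(4\Lambda)$ |
| $\rho=\infty$, $H=\mathbb R^n$ | $T=\partial f$, $\Vert x^*\Vert\le R$ | $f(\hat x)-\min f$ | $R^2/(4a_N)$, see (5) |
| $\rho=\infty$ | $T$ is $\kappa$-strongly monotone, $\Vert x^*\Vert\le R$ | $\Vert\hat x-x^*\Vert$ | $R\prod_k(1+2\kappa\lambda_k)^{-1}$ |

In the last two rows, the $k$th step is bounded by a number $\lambda_k$ fixed in advance. Section 5 treats randomized methods.

Exact lower bounds are known for classical resolvents. Park and Ryu [16] obtained the second row for a fixed resolvent; see also [11]. Jang, Das Gupta and Ryu [10, Section 4.4] obtained the fourth row for span methods with prescribed steps. The bounds in [1] concern a fixed power of an $\ell_p$ norm, and those in [8] concern Bregman gradient methods whose kernel is chosen by the adversary. To our knowledge, no exact bound was available when the method itself chooses the shape of the regularization.

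## 2. Steps of convex regularizations

Following [6, Definition 2], a *convex regularization associated to $C$* is a Legendre function $D$, in the sense of [4], which attains its minimum and satisfies $\operatorname{int}\operatorname{dom}D=\operatorname{int}C=\operatorname{dom}\partial D$. Its gradient is strictly monotone, so (2) has at most one solution. Since $\operatorname{rge}\partial D$ is open and contains $0$, the function $D$ is coercive: $D(x)\to\infty$ as $\|x\|\to\infty$.

**Definition 1.** A *deterministic method* consists of rules that choose a convex regularization $D_k$ associated to $C$ as a function of $x_1,\dots,x_{k-1}$, for $k=1,\dots,N$, and an output $\hat x\in H$ as a function of $x_1,\dots,x_N$. When it is applied to $T$, the *answer* $x_k$ is the solution of (2) with $D=D_k$.

Some normalization is necessary, because $D$ may be multiplied by an arbitrarily small constant. Let $\mathcal F$ be the class of coercive, lower semicontinuous convex functions $F:H\to(-\infty,\infty]$ that are finite near $0$.

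**Definition 2.** For $F\in\mathcal F$ and a unit vector $e$, let $\ell(F;e)\in[0,\infty]$ be the infimum of the numbers $\lambda>0$ such that

$$\langle e,x-x'\rangle^2\le\lambda\langle g-g',x-x'\rangle\quad\text{whenever }g\in\partial F(x),\ g'\in\partial F(x'). \tag{4}$$

The *full step* and the *$m$th step* of $F$ are

$$\ell(F)=\sup_e\ell(F;e),\qquad \ell_m(F)=\sup_{\dim V<m}\ \inf_{e\perp V}\ell(F;e),$$

where $V$ ranges over subspaces of $H$ and $m\le\dim H$.

Thus $1/\ell(F)$ is the modulus of strong convexity, and $\ell_1\le\ell_2\le\dots\le\ell$. We measure a regularization only on $B_\rho$. That is, we use the steps of $D^\rho=D+\iota_{B_\rho}\in\mathcal F$, where $\iota$ denotes an indicator function. Note that $\partial D^\rho=\nabla D+N_{B_\rho}$. The *total step* of a method is the supremum of $\sum_{k=1}^N\ell_{2N}(D_k^\rho)$ over all sequences of answers.

The following cases illustrate the definition.

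- Let $D(x)=\frac12\langle Q(x-z),x-z\rangle$ on $\mathbb R^n$, with $Q$ positive definite. Then $\ell(D;e)=\langle Q^{-1}e,e\rangle$, and $1/\ell_m(D)$ is the $m$th largest eigenvalue of $Q$. The total step therefore charges nothing for making $D$ arbitrarily flat in all but $2N$ directions.
- Take $\mathbb R^n_+$, with the origin moved to $(1,\dots,1)$, and $\rho=1$. If $\lambda D$ is a Kullback–Leibler divergence with any center, then $\ell(D^\rho)\le2\lambda$. If $\lambda D$ is a logarithmic-quadratic distance [2] whose kernel has second derivative at least $\nu$, then $\ell(D^\rho)\le\lambda/\nu$.
- On the unit ball, the regularization $-\sqrt{1-\|x\|^2}$ of [6] has full step $1$.

We use three classical results. A monotone operator $A$ is maximal if and only if $I+A$ is onto (Minty; see [5]). The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other [17]. A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space (Kirszbraun; see [5]).

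Part (b) of the next lemma is essentially the argument of [6, Theorem 9].

**Lemma 3.** *Let $A$ be maximal monotone on a Hilbert space, with $h_A(w)<\infty$.*

(a) *The point $w$ lies in the closure of $\operatorname{dom}A$.*

(b) *If $\phi$ is convex, lower semicontinuous and coercive, $\phi(w)$ is finite, and $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}\phi\ne\emptyset$, then $A+\partial\phi$ has a zero.*

**Proof.** For $t>0$, the point $y=(I+tA)^{-1}w$ satisfies $\|w-y\|^2\le t\,h_A(w)$. This gives (a).

In (b) the sum is maximal, so there is $x_t$ with $t(w-x_t)\in(A+\partial\phi)(x_t)$. Taking the inner product with $x_t-w$ gives $\phi(x_t)\le\phi(w)+h_A(w)$. Hence $x_t$ is bounded, and any weak cluster point as $t\to0$ is a zero. $\square$

We record the upper bounds against which our results are measured. Parts (a) and (b) use a variable step form of the accelerated proximal point method [12,13], and (c) uses over-relaxation. We claim no novelty for them.

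**Proposition 4.** *Let $\lambda_1,\dots,\lambda_N>0$ have sum $\Lambda$. In each case below, some deterministic method with $\ell(D_k^\rho)\le\lambda_k$ has the stated guarantee.*

(a) *If $C=H$, then $r_T(\hat x)^2\le h_T(0)/\Lambda$, and $r_T(\hat x)\le\|x^*\|/\Lambda$ for every zero $x^*$.*

(b) *If $C=B_\rho$ is bounded and $\varepsilon>0$ is given, then $h_T(\hat x)\le\rho^2/(4\Lambda)+\varepsilon\rho$.*

(c) *If $C=H$ and $T$ is $\kappa$-strongly monotone, then $\|\hat x-x^*\|\le\|x^*\|\prod_k(1+2\kappa\lambda_k)^{-1}$.*

**Proof.** Take $D_k=\|\cdot-z_k\|^2/(2\lambda_k)$ with $z_1=0$, and put $u_k=(z_k-x_k)/\lambda_k$.

(a) Let $\Lambda_k=\lambda_1+\dots+\lambda_k$, $z_{k+1}=(\Lambda_k/\Lambda_{k+1})(x_k-\lambda_{k+1}u_k)$ and $\hat x=x_N$. The numbers $W_k=\langle u_k,x_k\rangle+\Lambda_k\|u_k\|^2$ satisfy $W_1=0$ and

$$\Lambda_kW_k-\Lambda_{k+1}W_{k+1}=\frac{\Lambda_k\Lambda_{k+1}}{\lambda_{k+1}}\langle u_{k+1}-u_k,x_{k+1}-x_k\rangle\ge0.$$

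So $\Lambda\|u_N\|^2\le-\langle u_N,x_N\rangle$. The right-hand side is at most $h_T(0)$, and at most $\|u_N\|\|x^*\|$.

(b) Add $\varepsilon\psi$ to each $D_k$, where $\psi(x)=-\sqrt{\rho^2-\|x\|^2}$. This runs the same recursion on $T+\varepsilon\nabla\psi$. For $v\in T(y)$,

$$\langle v,x_N-y\rangle\le\langle u_N-\varepsilon\nabla\psi(x_N),x_N-y\rangle\le-\Lambda\|u_N\|^2+\rho\|u_N\|+\varepsilon\rho\le\frac{\rho^2}{4\Lambda}+\varepsilon\rho.$$

(c) Let $\theta_k=1+2\kappa\lambda_k$, $z_{k+1}=x_k-\lambda_ku_k/\theta_k$ and $\hat x=z_{N+1}$. Then

$$\|z_k-x^*\|^2-\theta_k^2\|z_{k+1}-x^*\|^2=2\lambda_k(1+\theta_k)\big(\langle u_k,x_k-x^*\rangle-\kappa\|x_k-x^*\|^2\big)\ge0.\qquad\square$$

For convex minimization, put

$$a_0=0,\qquad a_k=a_{k-1}+\tfrac12\Big(\lambda_k+\sqrt{\lambda_k^2+4\lambda_ka_{k-1}}\Big). \tag{5}$$

For a closed proper convex function $f$ on $\mathbb R^n$ with minimizer $x^*$, the variable step form of Güler's second method [9] guarantees $f(\hat x)-\min f\le\|x^*\|^2/(4a_N)$. It uses quadratic regularizations with steps $\lambda_k$; see [3] and [10, Section 4.4].

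## 3. Reduction to quadratic regularizations

In this section we show that a deterministic method can be made to behave like a classical one.

**Definition 5.** Let $A$ be maximal monotone on a Hilbert space $E$. A *resolvent chain* with steps $\mu_1,\dots,\mu_N\ge0$ is a sequence of pairs $(y_k,v_k)\in\operatorname{gph}A$ such that

$$y_k+\mu_kv_k\in G_{k-1},\qquad\text{where }G_0=\{0\},\quad G_k=\operatorname{span}\{y_j,v_j\mid j\le k\}.$$

When $\mu_k>0$, the point $y_k$ is the value of $(I+\mu_kA)^{-1}$ at a linear combination of earlier vectors. In all cases $\dim G_k\le k$.

Building an isometry while the method runs is a device of Nemirovsky and Yudin [15]. For resolvents it relies on the rotational symmetry of the regularization, which is absent here. We replace that symmetry by an auxiliary inclusion over a second-order cone, solved for two opposite directions.

**Theorem 6.** *Let $\dim H\ge2N$, and let $A$ be maximal monotone on a Hilbert space $E$, with $h_A(0)<\infty$. Suppose that $F_k\in\mathcal F$ and real numbers $\lambda_k>\ell_{2k-1}(F_k)$ are given as functions of $x_1,\dots,x_{k-1}$. Then there are points $x_k$, subgradients $g_k\in\partial F_k(x_k)$, a resolvent chain $(y_k,v_k)$ for $A$ with steps $\mu_k\le\lambda_k$, and a linear isometry $U:G_N\to H$ such that*

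$$x_k=Uy_k,\qquad U^*g_k=-v_k\qquad(k=1,\dots,N). \tag{6}$$

**Proof.** Assume that the first $k-1$ stages have been constructed. Write $G=G_{k-1}$, $F=F_k$ and $\lambda=\lambda_k$, and let $P$ be the orthogonal projection onto $G$. The span $V$ of $UG$ and $g_1,\dots,g_{k-1}$ has dimension at most $2k-2$. Hence some unit vector $e\perp V$ satisfies (4). We proceed in three steps.

(1) *An auxiliary inclusion.* On $E\times\mathbb R$, let

$$K=\{(y,s)\mid\|y-Py\|\le s\},\qquad \phi(y,s)=F(UPy+se)+\iota_K(y,s).$$

On $K$ we have $\|(y,s)\|^2\le2\|UPy+se\|^2$, so $\phi$ is coercive. It is finite at $0$ and on the open set $\{\|y\|<s<s_0\}$ for some $s_0>0$. This set meets $\operatorname{dom}A\times\mathbb R$ by Lemma 3(a). By Lemma 3(b), the inclusion $0\in A(y)\times\{0\}+\partial\phi(y,s)$ has a solution.

Put $\eta=y-Py$ and $x=UPy+se$. The polar cone of $K$ is $\{(w,-\sigma)\mid w\perp G,\ \|w\|\le\sigma\}$. Since $F$ is continuous at $0$, the sum and chain rules give $v\in A(y)$, $g\in\partial F(x)$ and $w\perp G$ such that, with $\sigma=\langle g,e\rangle$,

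$$v+U^*g+w=0,\qquad\|\eta\|\le s,\qquad\|w\|\le\sigma,\qquad\langle w,\eta\rangle=\sigma s. \tag{7}$$

(2) *After possibly replacing $e$ by $-e$, we have $s\le\lambda\sigma$.* Mark with primes the objects obtained from $-e$. By (7),

$$\langle w-w',\eta-\eta'\rangle\ge(\sigma-\sigma')(s-s').$$

Using the monotonicity of $A$, we get

$$\begin{aligned}\langle g-g',x-x'\rangle&=-\langle v-v',y-y'\rangle-\langle w-w',\eta-\eta'\rangle+(\sigma+\sigma')(s+s')\\&\le2(\sigma s'+\sigma's).\end{aligned}$$

Since $\langle e,x-x'\rangle=s+s'$, inequality (4) yields

$$4ss'\le(s+s')^2\le2\lambda(\sigma s'+\sigma's).$$

This is impossible if both $\lambda\sigma<s$ and $\lambda\sigma'<s'$.

(3) *Extension of the isometry.* Set $(x_k,g_k,y_k,v_k)=(x,g,y,v)$.

If $s>0$, then $\sigma>0$, and (7) forces $\eta=sd$ and $w=\sigma d$ for a unit vector $d\perp G$. Put $\mu_k=s/\sigma\le\lambda$ and $Ud=e$. Then $y+\mu_kv\in G$.

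If $s=0$, then $y\in G$, and we put $\mu_k=0$. When $w=0$, also $v\in G$ and no extension is needed. Otherwise let $d=w/\|w\|$. The unit sphere of $V^\perp$ is connected, because $\dim V^\perp\ge2$, and $\langle g,\cdot\rangle$ takes the values $\pm\sigma$ on it. We may therefore choose $Ud$ on this sphere with $\langle g,Ud\rangle=\|w\|$.

Whenever $U$ is extended, $G_k=G\oplus\mathbb Rd$ and the extension adds $w$ to $U^*g$. In all cases, (7) gives (6) at stage $k$. The earlier relations persist because $Ud\perp V$. $\square$

Relations (6) also persist if $U$ is extended to a larger subspace of $E$, with the new directions sent orthogonally to $g_1,\dots,g_N$. If $H$ is large enough to extend $U$ to all of $E$ in this way, define

$$A_U(Uy)=\{u\in H\mid U^*u\in A(y)\},$$

with empty values off the range of $U$. Then $0\in A_U(x_k)+\partial F_k(x_k)$ for every $k$. On this copy of $A$, the method has done no more than generate a resolvent chain.

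## 4. Lower bounds for deterministic methods

The steps $\mu_k$ in Theorem 6 are not known in advance, so we need an operator that is difficult for all of them at once. We use a continuous analogue of the shift in [16]. For $c>0$, define on $E=L^2(0,\infty)$

$$A_c\,y=y',\qquad\operatorname{dom}A_c=\{y\in H^1(0,\infty)\mid y(0)=c\}.$$

Integration by parts shows that $A_c$ is monotone and that $\langle A_cy,y\rangle=-c^2/2$ on its domain. It is maximal because $y+y'=z$ has the solution $y(t)=ce^{-t}+\int_0^te^{\tau-t}z(\tau)\,d\tau$.

The next lemma rests on the classical Takenaka–Malmquist basis. Its part (b) is Müntz's distance formula.

**Lemma 7.** *For a resolvent chain of $A_c$ with steps $\mu_k$, the space $G_N$ consists of exponentially decaying functions, and*

(a) *$\big(\int_0^\infty v\big)^2\le2\big(\sum_k\mu_k\big)\|v\|^2$ for all $v\in G_N$;*

(b) *for $\kappa>0$, the distance from $\sqrt{2\kappa}\,e^{-\kappa t}$ to $G_N$ is at least $\prod_k|1-\kappa\mu_k|/(1+\kappa\mu_k)$.*

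**Proof.** Let $\mathcal E_k$ be the solution space of $\prod_{j\le k}(1+\mu_j\frac{d}{dt})y=0$. It is invariant under differentiation, so $G_k\subset\mathcal E_k$ by induction. For $\mu_j>0$, let $\chi_j\in\mathcal E_j$ have Laplace transform

$$\hat\chi_j(\zeta)=\frac{\sqrt{2\mu_j}}{1+\mu_j\zeta}\prod_{i<j}\frac{1-\mu_i\zeta}{1+\mu_i\zeta}.$$

By Plancherel's theorem, $\|\chi_j\|=1$. For $i<j$, the function $\hat\chi_j(\zeta)\hat\chi_i(-\zeta)$ has no pole in the closed right half-plane and is $O(|\zeta|^{-2})$. Its integral over the imaginary axis vanishes, so $\chi_i\perp\chi_j$. Counting dimensions, the $\chi_j$ form an orthonormal basis of $\mathcal E_N$. Since $\int\chi_j=\hat\chi_j(0)=\sqrt{2\mu_j}$, we obtain (a).

For (b), append $\mu_{N+1}=1/\kappa$. The given function lies in $\mathcal E_{N+1}$, so its distance to $\mathcal E_N$ is $\sqrt{2\kappa}\,|\hat\chi_{N+1}(\kappa)|$. This is the stated product. $\square$

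**Lemma 8.** *Let $\Delta>0$, and let $\Gamma\subset H\times H$ be monotone, with $\langle u,x\rangle\ge-\Delta$ for all $(x,u)\in\Gamma$. Then $\Gamma$ has a maximal monotone extension $T_0$ with $h_{T_0}(0)\le\Delta$.*

**Proof.** In $H\times\mathbb R$, send $(x+u,0)$ to $x-u$ for $(x,u)\in\Gamma$, and send $(0,2\sqrt\Delta)$ to $0$. The hypotheses say that this map is well defined and nonexpansive. Extend it by Kirszbraun's theorem, and let $\Phi(z)$ be its value at $(z,0)$. By Minty's theorem, the pairs $\frac12(z+\Phi(z),z-\Phi(z))$ form a maximal monotone graph containing $\Gamma$. On it, $4\langle u,x\rangle=\|z\|^2-\|\Phi(z)\|^2\ge-4\Delta$. $\square$

We can now show that, for unconstrained problems, the estimate behind [6, Theorem 9] is optimal. The choice $\Delta=R^2/\Lambda$ in part (a) extends the bound of [16] from a fixed resolvent to arbitrary adaptive regularizations.

**Theorem 9.** *Let $\dim H\ge2N+2$, and consider a deterministic method whose total step is less than $\Lambda$.*

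(a) *For each finite $\Delta>0$ with $\Delta\Lambda\le\rho^2$, there is an admissible $T$ which satisfies (3) and $h_T(0)\le\Delta$, has a zero of norm at most $\sqrt{\Delta\Lambda}$, and gives*

$$r_T(\hat x)^2\ge\frac\Delta\Lambda-\frac{\Delta^2}{\rho^2}.$$

(b) *If $\rho<\infty$, there is an admissible $T$ with $\operatorname{dom}T\subset B_\rho$ and $h_T(\hat x)\ge\rho^2/(4\Lambda)$.*

**Proof.** (a) Let $c=\sqrt{2\Delta}$. Apply Theorem 6 to $A_c$ with $N+1$ stages. For $k\le N$ use $F_k=D_k^\rho$ and $\lambda_k=\ell_{2N}(F_k)+\varepsilon$. In the last stage use

$$F_{N+1}=\|\cdot-\hat x\|^2/(2\varepsilon),\qquad\lambda_{N+1}=2\varepsilon.$$

For small $\varepsilon$, we have $\sum_k\mu_k<\Lambda$.

Let $p\in G_{N+1}$ represent the functional $v\mapsto\frac c2\int v$, and put $q=Up$ and $u_k=-g_k$. By (6), $\langle u_i,x_j\rangle=\langle v_i,y_j\rangle$, so the pairs $(x_k,u_k)$ form a monotone set. Since $\int v_k=-c$, Lemma 7(a) gives

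$$\langle u_k,x_k\rangle=\langle u_k,q\rangle=-\Delta,\qquad\|q\|^2<\Delta\Lambda. \tag{8}$$

In particular $\|u_k\|^2\ge\Delta/\Lambda$, and the set remains monotone when $(q,0)$ is added. Extend the enlarged set to $T_0$ by Lemma 8.

Put $T=T_0+N_B$, where $B=B_\rho$ if $\rho<\infty$. If $\rho=\infty$, let $B$ be a bounded ball centered at $0$ whose interior contains $q$, $\hat x$ and all $x_k$. By Lemma 3(a), $\operatorname{dom}T_0$ meets $\operatorname{int}B$, so $T$ is admissible. Its domain is bounded, which implies (3). Also $h_T(0)\le\Delta$ and $0\in T(q)$. For $k\le N$ we have $0=u_k+g_k\in T(x_k)+\nabla D_k(x_k)$. Thus $x_1,\dots,x_N$ are the answers for $T$, and $\hat x$ is the output.

Let $u\in T_0(\hat x)$; if there is none, then $r_T(\hat x)=\infty$. Since $\hat x-x_{N+1}=\varepsilon u_{N+1}$, monotonicity gives $\|u\|\ge\|u_{N+1}\|$. This settles the case $\hat x\in\operatorname{int}B$. If $\|\hat x\|=\rho$, then for all $t\ge0$,

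$$\|u+t\hat x\|^2\ge\|u\|^2-2t\Delta+t^2\rho^2\ge\|u\|^2-\Delta^2/\rho^2. \tag{9}$$

Outside $B$ the residual is infinite.

(b) Take $\Delta=\rho^2/(4\Lambda)$ and obtain (8) with only $N$ stages. Then $\|2q\|<\rho$. Choose $d\ne0$ orthogonal to $UG_N$, to all $u_k$ and to $\hat x$, so small that $y=2q+d$ lies in $\operatorname{int}B_\rho$. With $w=-\Delta d/\|d\|^2$, we have

$$\langle u_k,x_k-y\rangle=\langle w,x_k-y\rangle=\langle w,\hat x-y\rangle=\Delta.$$

Hence $(y,w)$ and the pairs $(x_k,u_k)$ lie in the graph of a maximal monotone operator $T_0$. The operator $T=T_0+N_{B_\rho}$ is admissible, produces the answers $x_k$, and satisfies $h_T(\hat x)\ge\Delta$. $\square$

The setting of [6] is a reflexive Banach space $X$. There, define $\ell(F)$ by (4) with $\|x-x'\|^2$ on the left, and measure residuals in the dual norm.

**Corollary 10.** *Theorem 9 holds in every infinite-dimensional reflexive Banach space, if the total step is computed with $\ell$ in place of $\ell_{2N}$.*

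**Proof.** By Dvoretzky's theorem [14], for each $\varepsilon>0$ there is a subspace $Y$ of dimension $2N+2$ with a Euclidean norm satisfying $|y|\le\|y\|\le(1+\varepsilon)|y|$. The restrictions $D_k|_Y$ are convex regularizations associated to $C\cap Y$. Their full steps on the Euclidean ball of radius $\rho/(1+\varepsilon)$ are at most $\ell(D_k^\rho)$.

Replace outputs outside $Y$ by $0$, and apply Theorem 9 in $Y$ with some $\Lambda'$ strictly between the total step and $\Lambda$. Lift the resulting operator $T_Y$ to

$$T(y)=\{u\in X^*\mid u|_Y\in T_Y(y)\}\qquad(y\in Y).$$

This operator is maximal monotone and produces the same answers. On $Y$ we have $h_T=h_{T_Y}$ and $r_T\ge r_{T_Y}/(1+\varepsilon)$. Off $Y$, both functions are infinite. For small $\varepsilon$, the inequality $\Lambda'<\Lambda$ absorbs all factors $1+\varepsilon$. $\square$

Theorem 6 applies equally to special problems. Part (a) below extends the lower bound of [10] to arbitrary regularizations. It uses a maximum of affine functions, in the tradition of [15].

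**Theorem 11.** *Let $\dim H\ge2N+2$ and $0<R<\rho$. Consider a deterministic method that always satisfies $\ell_{2N}(D_k^\rho)<\lambda_k$, where $\lambda_1,\dots,\lambda_N$ are fixed.*

(a) *For $0<\gamma<R^2/(4a_N)$, there is a closed convex $f$ with a minimizer in $B_R$ such that $\partial f$ is admissible and $f(\hat x)-\min f\ge\gamma$.*

(b) *For $\kappa>0$, there is an admissible $\kappa$-strongly monotone $T$ whose zero $x^*$ has norm $R$ and satisfies $\|\hat x-x^*\|\ge R\prod_k(1+2\kappa\lambda_k)^{-1}$.*

**Proof.** (a) Put $c_{N+1}=\gamma$ and, for $k\le N$,

$$t_k=\sqrt{\frac{\lambda_k}{4a_{k-1}+\lambda_k}},\qquad c_k=(1+t_k)c_{k+1},\qquad\alpha_k=\sqrt{\frac{c_k-c_{k+1}}{\lambda_k}}. \tag{10}$$

By (5), $4a_{k-1}(1+t_k)+\lambda_k(1+t_k)^2/t_k=4a_k$. Induction gives $\sum_{j\le k}c_j^2/\alpha_j^2=4a_kc_{k+1}$. Hence, for a large enough $\alpha_{N+1}$, the function

$$\varphi(y)=\max\Big\{0,\ \max_{j\le N+1}\big(c_j-\alpha_jy^{(j)}\big)\Big\},\qquad y\in\mathbb R^{N+1},$$

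vanishes at the point $(c_j/\alpha_j)_j$, whose norm is less than $R$. Also $h_{\partial\varphi}(0)\le c_1$. Apply Theorem 6 to $\partial\varphi$ with $F_k=D_k^\rho$.

We claim that $G_k$ is supported on the first $k$ coordinates. Assume this for $k-1$. Write $v_k=-(\theta_j\alpha_j)_j$, where $\theta_j\ge0$, $\sum_j\theta_j\le1$, and $\theta_j>0$ only for active pieces. Then $y_k^{(j)}=\mu_k\theta_j\alpha_j$ for $j\ge k$. If $\theta_j>0$ for some $j>k$, then $\theta_k<1$ and

$$c_{k+1}\ge\varphi(y_k)\ge c_k-\mu_k\theta_k\alpha_k^2>c_k-\lambda_k\alpha_k^2=c_{k+1}.$$

This contradiction proves the claim. In particular $\varphi\ge\gamma$ on $G_N$.

Extend $U$ to $\mathbb R^{N+1}$, with the new directions orthogonal to all $g_k$ and to $\hat x$. Let $f(Uy)=\varphi(y)$ for $\|y\|\le\rho$, and $f=\infty$ elsewhere. By (6), the answers for $\partial f$ are the $x_k$. If $f(\hat x)$ is finite, then $\hat x\in UG_N$, so $f(\hat x)\ge\gamma$.

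(b) Apply Theorem 6 to $A_c+\kappa I$ with $c=R\sqrt{2\kappa}$. Its zero $y^*=ce^{-\kappa t}$ has norm $R$. The pairs $(y_k,y_k')$ form a resolvent chain for $A_c$, with the same spaces $G_k$ and with steps $\mu_k/(1+\kappa\mu_k)$. Lemma 7(b) gives

$$\operatorname{dist}(y^*,G_N)\ge R\prod_k(1+2\kappa\lambda_k)^{-1}.$$

Extend $U$ to $G_N+\mathbb Ry^*$, with the new direction orthogonal to all $g_k$ and to $\hat x$. Put $x^*=Uy^*$. Then $\|\hat x-x^*\|\ge\operatorname{dist}(y^*,G_N)$.

By (6), the pairs $(x_k,-g_k)$ and $(x^*,0)$ form a $\kappa$-strongly monotone set. Subtract $\kappa I$, take a maximal monotone extension, and add $\kappa I+N_{B_\rho}$. This gives the required $T$. $\square$

Letting the strict inequalities in Theorems 9 and 11 tend to equalities, and comparing with Section 2, we obtain the table in the Introduction. We do not claim that Theorem 9(a) is sharp for finite $\rho$.

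## 5. Lower bounds for randomized methods

In this section $H=\mathbb R^n$. In a *randomized method*, the rules of Definition 1 also depend on a random seed in $[0,1]$. We assume that $D_k(x)$ and $\hat x$ are jointly Borel in all their arguments.

The operator must now be fixed before the seed is drawn, so Theorem 6 does not apply. In fact the $2N$th step no longer limits the method. Let $P$ be a uniformly random orthogonal projection of rank $2N$, and take $C=H$ and

$$Q=P/\lambda+I/n,\qquad D(x)=\tfrac12\langle Qx,x\rangle.$$

Then $\ell_{2N}(D)\le\lambda$. If $x^*$ is a zero of $T$, monotonicity shows that the solution of (2) satisfies $\langle Qx,x\rangle\le\langle Qx^*,x^*\rangle$. Therefore

$$\mathbb E\,r_T(x)^2\le\Big(\frac1\lambda+\frac1n\Big)\Big(\frac{2N}{n\lambda}+\frac1n\Big)\|x^*\|^2,$$

which tends to $0$ as $n\to\infty$ for bounded $\|x^*\|$.

With full steps, however, the lower bounds survive. We hide the directions of the operator by a random rotation, as in [7,18]. The additional ingredient is a comparison between two truncations of the operator, which shows that no regularization uncovers two directions at once.

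**Theorem 12.** *Fix $\rho$, numbers $\lambda_1,\dots,\lambda_N>0$, $\Lambda>\sum_k\lambda_k$ and $\beta\in(0,1)$. Fix also $\Delta$, $R$ and $\gamma$ as in Theorems 9 and 11(a). There is $n_0$, depending only on these numbers, with the following property. Let $n\ge n_0$, and consider a randomized method that always satisfies $\ell(D_k^\rho)\le\lambda_k$. Then each of the conclusions of Theorems 9(a), 9(b) and 11(a) holds with probability at least $1-\beta$, for an operator that does not depend on the seed.*

**Proof.** We may assume $\rho<\infty$. Otherwise, decrease $\Lambda$ slightly and replace $\rho$ by a sufficiently large finite radius, which does not increase the steps. Our operators will have domain in $B_\rho$, and all three errors are infinite outside this ball (for the gap, by Lemma 3(a)). So we may also assume $\hat x\in B_\rho$. Put $M=N+1$, and let $\delta>0$ be a small number, to be fixed independently of $n$. There are five steps.

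(1) *Random directions.* Let $e_1,\dots,e_M$ be a uniformly random orthonormal system, independent of the seed. Below we define points $x_k^-,x_k\in B_\rho$ such that, apart from the seed, $x_k^-$ depends only on $e_1,\dots,e_{k-1}$, and $x_k$ only on $e_1,\dots,e_k$. The method is fed the answers $x_k$. These points are unique solutions of variational inequalities with Borel data, and hence are measurable. Consider the event

$$|\langle e_k,x_k^-\rangle|<\delta,\qquad|\langle e_j,x_k\rangle|<\delta\quad(1\le k<j\le M),\qquad|\langle e_M,\hat x\rangle|<\delta. \tag{11}$$

Condition on the seed and on the directions that determine the point in question. Each inner product in (11) then has mean square at most $\rho^2/(n-N)$. By Chebyshev's inequality, (11) fails with probability at most $M^2\rho^2/(\delta^2(n-N))$, which is at most $\beta$ for large $n$. By Fubini's theorem, we can fix a system for which (11) has probability at least $1-\beta$ over the seed.

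(2) *The monotone operators.* Choose $\lambda_M>0$ and $\theta>1$ with $\Lambda':=\theta^2\sum_{j\le M}\lambda_j<\Lambda$. Put $\lambda_0=\min_j\lambda_j$ and $\tau=2\delta/\sqrt{\lambda_0}$. Let $\varphi_j:\mathbb R\to\mathbb R$ be continuous, with $\varphi_j(0)=0$, slope $1/\lambda_0$ on $[-\delta,\delta]$, and slope $1/\lambda_j$ elsewhere. Define

$$\xi_j(x)=\frac{\langle e_j,x\rangle}{\sqrt{\lambda_j}},\qquad b_1=2\sqrt\Delta,\qquad b_{j+1}(x)=\max\{0,\ 2\xi_j(x)-b_j(x)-\tau\}.$$

For $0\le k\le M$, with $P_k$ the projection onto $\operatorname{span}\{e_1,\dots,e_k\}$, let

$$S_k(x)=\sum_{j\le k}\Big(\varphi_j(\langle e_j,x\rangle)-\frac{b_j(x)}{\sqrt{\lambda_j}}\Big)e_j+\frac{x-P_kx}{\lambda_0}.$$

This operator involves only $e_1,\dots,e_k$.

Denote by a bar the difference of the values at two points $x,x'$. The first $k$ coordinates contribute to $\langle S_k(x)-S_k(x'),x-x'\rangle$ at least

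$$\sum_{j\le k}\big(\bar\xi_j^2-\bar\xi_j\bar b_j\big)=\frac14\sum_{j\le k}\big((2\bar\xi_j-\bar b_j)^2-\bar b_j^2\big)\ge\frac14\sum_{j\le k}\big(\bar b_{j+1}^2-\bar b_j^2\big)\ge0. \tag{12}$$

So $S_k$ is monotone, and it is maximal by continuity. The same telescoping without bars gives $\langle S_k(x),x\rangle\ge-b_1^2/4=-\Delta$.

Let $Z=\{x\mid|\langle e_M,x\rangle|<\delta\}$ and $p=\sum_{j\le M}\sqrt{\lambda_j}\,e_j$. We always have $2(\xi_j-b_j)\le b_{j+1}-b_j+\tau$, and $b_{M+1}=0$ on $Z$. Hence, uniformly on $Z$,

$$\langle S_M(x),p\rangle\le\sum_{j\le M}(\xi_j-b_j)+O(\delta)\le-\sqrt\Delta+O(\delta).$$

The implied constants depend only on $\lambda_1,\dots,\lambda_M$. With $q=\theta\sqrt\Delta\,p$ and $\delta$ small, we conclude that

$$\langle S_M(x),q\rangle\le-\Delta\le\langle S_M(x),x\rangle\quad(x\in Z),\qquad\|q\|^2=\Delta\Lambda'. \tag{13}$$

(3) *Each subproblem uncovers one direction.* Let $x_k^-$ and $x_k$ be the zeroes of $S_{k-1}+\partial D_k^\rho$ and $S_k+\partial D_k^\rho$, which exist by Lemma 3. We claim that (11) implies $S_M(x_k)=S_k(x_k)$.

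Put $d=\xi_k(x_k)-\xi_k(x_k^-)$. By (11), the $k$th coordinate of $S_{k-1}(x_k^-)$ equals $\varphi_k(\langle e_k,x_k^-\rangle)$. Apply (12) to the first $k-1$ coordinates, and (4) with $e=e_k$. This gives

$$d^2-b_k(x_k)\,d\le\langle S_k(x_k)-S_{k-1}(x_k^-),x_k-x_k^-\rangle\le-d^2.$$

Since $b_k\ge0$, it follows that $2d\le b_k(x_k)$. Thus $2\xi_k(x_k)-b_k(x_k)\le2\xi_k(x_k^-)\le\tau$, so $b_{k+1}(x_k)=0$. By (11), all later $b_j(x_k)$ vanish as well, and $\varphi_j(\langle e_j,x_k\rangle)=\langle e_j,x_k\rangle/\lambda_0$ for $j>k$. This proves the claim.

Let $\Gamma$ be the graph of $S_M$ over $Z$. On the event (11), the $x_k$ are therefore the true answers for every admissible $T=T_0+N_{B_\rho}$ with $\operatorname{gph}T_0\supset\Gamma$.

(4) *The residual and the gap.* By (13), Lemma 8 applies to $\Gamma\cup\{(q,0)\}$. The extension $T_0$ coincides with $S_M$ on the open set $Z$, because $S_M$ is continuous. On the event (11) we have $\hat x\in Z$, so (13) gives $\|S_M(\hat x)\|^2\ge\Delta/\Lambda$. Together with (9), this yields the conclusion of Theorem 9(a).

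For the gap, use instead a value of $\Delta$ with $\rho^2/(4\Lambda)<\Delta<\rho^2/(4\Lambda')$. Then $y=2q$ lies in $\operatorname{int}B_\rho$. Put $t=\langle e_M,y\rangle>0$, which is independent of $\delta$, and $w=-\Delta e_M/(t+\delta)$. For $x\in Z$,

$$\Delta\,\frac{t-\delta}{t+\delta}\le\langle w,x-y\rangle\le\Delta\le\langle S_M(x),x-y\rangle.$$

So $\Gamma\cup\{(y,w)\}$ has a maximal monotone extension $T_0$. For small $\delta$, the first inequality gives $h_T(\hat x)\ge\rho^2/(4\Lambda)$.

(5) *Convex minimization.* Define $c_j$ and $\alpha_j$ as in the proof of Theorem 11(a), from slightly larger parameters $\lambda_j'>\lambda_j$ and $\gamma'>\gamma$ that still satisfy its hypothesis on $\gamma$. Put $f_0=-\infty$ and

$$f_k(x)=\max_{j\le k}\big(c_j-\alpha_j\langle e_j,x\rangle\big),\qquad f_k^-=\max\{f_{k-1},c_k\},\qquad f=\max\{0,f_M\}+\iota_{B_\rho}.$$

The minimum of $f$ is $0$ and is attained in $B_R$. This time, let $x_k^-$ minimize $f_k^-+D_k^\rho$ and let $x_k$ minimize $f_k+D_k^\rho$. Assume (11), and put $d=c_k-f_k(x_k)$.

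If $d>\alpha_k\delta$, then

$$f_k^-(x_k)=c_k,\qquad f_k(x_k^-)\le f_k^-(x_k^-)+\alpha_k\delta,\qquad\langle e_k,x_k-x_k^-\rangle\ge d/\alpha_k-\delta.$$

Let $g$ and $g^-$ be the subgradients of $D_k^\rho$ given by the two optimality conditions. The subgradient inequalities for $f_k$ and $f_k^-$ yield

$$\langle g-g^-,x_k-x_k^-\rangle\le f_k(x_k^-)-f_k(x_k)+f_k^-(x_k)-f_k^-(x_k^-)\le d+\alpha_k\delta.$$

By (4), $(d-\alpha_k\delta)^2\le\lambda_k\alpha_k^2(d+\alpha_k\delta)$, and so $d\le\lambda_k\alpha_k^2+3\alpha_k\delta$. This last bound is trivial when $d\le\alpha_k\delta$. In either case,

$$f_k(x_k)\ge c_{k+1}+(\lambda_k'-\lambda_k)\alpha_k^2-3\alpha_k\delta.$$

At $x_k$, the remaining pieces of $f$ are at most $c_{k+1}+\delta\max_j\alpha_j$. For small $\delta$, it follows that $f(x_k)=f_k(x_k)$. Since $f\ge f_k+\iota_{B_\rho}$, the point $x_k$ minimizes $f+D_k$ and is the true answer. Finally, $f(\hat x)\ge\gamma'-\alpha_M\delta\ge\gamma$ for small $\delta$. $\square$
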